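\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem*{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lem}{Lemma}

\begin{document}

\title[Averaging random reflections]{Averaging Random Reflections \\ without Decay of Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A06, 60J05, 65F10}
\keywords{Linear Systems, Kaczmarz method, Random Reflections}

\begin{abstract}
Let $A \in \mathbb{R}^{n \times n}$ be invertible and let $Ax=b$. Repeatedly reflecting a point $x_1$ in randomly chosen hyperplanes of the system produces points $x_1, x_2, \dots$ on a sphere around $x$, and Steinerberger proved that
$$ \mathbb{E} \left\| x - \frac{1}{m} \sum_{k=1}^{m} x_k \right\| \leq \frac{1 + \|A\|_F \|A^{-1}\|}{\sqrt{m}} \, \|x-x_1\|.$$
The known proofs first show that the points decorrelate exponentially. We give a proof of a few lines that does without this: shifting one summation index bounds the mean square error for $m+1$ points by the one for $m$ points. No eigenvalues, matrix powers or geometric series are needed.
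\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{Introduction.}
Consider a linear system $Ax=b$, where $A \in \mathbb{R}^{n \times n}$ is invertible and has rows $a_1, \dots, a_n$. The solution $x$ lies on each of the hyperplanes $\{z : \langle a_i, z\rangle = b_i\}$ and is therefore fixed by the reflection in any of them. Consequently, whatever the starting point $x_1 \in \mathbb{R}^n$ and the indices $i_1, i_2, \dots$, the points
$$ x_{k+1} = x_k + 2\, \frac{b_{i_k} - \langle a_{i_k}, x_k \rangle}{\|a_{i_k}\|^2}\, a_{i_k}$$
stay on one sphere with center $x$. Steinerberger \cite{stein} suggested drawing the indices at random and estimating the center by the average of the points. This note gives a simpler proof of his error bound.

\subsection{The Result.}
We write $\kappa = \|A\|_F \|A^{-1}\|$, where $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

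\begin{thm}
Let $i_1, i_2, \dots$ be independent with $\mathbb{P}(i_k = i) = \|a_i\|^2/\|A\|_F^2$, and let $K = \max\{2, \kappa^2\}$. Then, for every $m \geq 1$,
\begin{equation} \label{eq:square}
\mathbb{E} \left\| x - \frac{1}{m} \sum_{k=1}^{m} x_k \right\|^2 \leq \frac{K-1}{m} \, \|x-x_1\|^2,
\end{equation}
and in particular
\begin{equation} \label{eq:main}
\mathbb{E} \left\| x - \frac{1}{m} \sum_{k=1}^{m} x_k \right\| \leq \frac{1 + \|A\|_F \|A^{-1}\|}{\sqrt{m}} \, \|x-x_1\|.
\end{equation}
\end{thm}

\textbf{Remarks.}
\begin{itemize}
\item Inequality \eqref{eq:main} is the main theorem of \cite{stein}. It is derived there from \eqref{eq:square} with the larger constant $\kappa^2+1$ in place of $K-1$.
\item Since $\|A\|_F^2 = \sum_i \|Ae_i\|^2 \geq n/\|A^{-1}\|^2$, we have $K = \kappa^2$ unless $n=1$.
\item The constant in \eqref{eq:square} is optimal, see \S 3. For $n \geq 2$ it can also be extracted from the earlier arguments \cite{stein, yin}. Our contribution is the proof.
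\end{itemize}

\subsection{Shifting a Triangle.}
Put the solution at the origin. The squared length of $x_1 + \dots + x_{m+1}$ is the sum of the entries of the Gram matrix of these points. The diagonal is known, so only the triangle above it matters. In expectation, a random reflection acts as a fixed symmetric matrix $Q$, and the entry $\langle x_j, x_{k+1}\rangle$ of this triangle can be replaced by $\langle x_j, Q x_k \rangle$. This moves the triangle one column to the left (see Fig. \ref{fig:shift}). There it is the upper half of a symmetric $m \times m$ matrix whose entries add up to $\langle s, Qs\rangle$, with $s = x_1 + \dots + x_m$. We are back at the same problem with one point fewer, and we have not had to estimate any off-diagonal entry.

\begin{figure}[h!]
\begin{center}
\begin{tikzpicture}[scale=0.5]
\foreach \row in {1,...,5} { \foreach \col in {1,...,5} { \draw (\col,-\row) circle (0.15); } }
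\foreach \row in {1,...,4} { \foreach \col in {\row,...,4} { \fill (\col+1,-\row) circle (0.15); } }
\node at (3,-6) {$\langle x_j, x_{k+1} \rangle$};
\draw[->, thick] (6.5,-2.5) -- (9.5,-2.5);
\foreach \row in {1,...,4} { \foreach \col in {1,...,4} { \draw (\col+10,-\row) circle (0.15); } }
\foreach \row in {1,...,4} { \foreach \col in {\row,...,4} { \fill (\col+10,-\row) circle (0.15); } }
\node at (12.5,-6) {$\langle x_j, Q x_{k} \rangle$};
\end{tikzpicture}
\end{center}
\caption{The two black triangles agree in expectation ($m=4$).}
\label{fig:shift}
\end{figure}

\subsection{Related arguments}
The reduction to $x=0$, the matrix $Q$ and the idea of expanding the square are taken from \cite{stein}. From there, the original proof needs three further steps.
\begin{enumerate}
\item[(a)] An induction expresses the correlation of points $\ell$ steps apart through $Q^{\ell}$.
\item[(b)] Diagonalizing $Q$ gives $\|Q\| \leq 1 - 2/\kappa^2$ for $n \geq 2$. As $Q$ may be indefinite, the bottom of its spectrum requires a separate argument, based on writing $\|A\|_F^2$ as the sum of the squared singular values.
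\item[(c)] The resulting bounds are added up in a double geometric series.
\end{enumerate}
The later proofs known to us follow the same route. They are due to Yin, Li \& Zheng \cite[Theorem 3.1]{yin}, who study restarts, and Shao \cite[Theorem 3.3]{shao2}, who treats least squares problems. Epperly, Goldshlager \& Webber \cite{epp} analyze averaged projections in a similar way. Below, (a)--(c) are replaced by the shift of the triangle and a one-line induction.

The only fact about $A$ that we use is $\|v\| \leq \|A^{-1}\| \|Av\|$. Inserting this inequality into a one-step recursion is how Strohmer \& Vershynin \cite{strohmer} analyze the Randomized Kaczmarz method. Our observation is that the partial sums obey such a recursion, even though the points themselves never approach the solution. It is well known, by the spectral theorem, that the variance of averages along a reversible Markov chain can be bounded using only the top of the spectrum (see Paulin \cite{paulin}). The Lemma below is an elementary instance of this principle; we are not aware of an earlier appearance of the recursion. For other reflection methods, see \cite{cim, han, shao1}.

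\section{Proof of the Theorem}
Let $y_k = x_k - x$ and $s_m = y_1 + \dots + y_m$. Because $b_i = \langle a_i, x \rangle$, the iteration reads
$$ y_{k+1} = R_k y_k, \qquad \mbox{where} \qquad R_k = \mathrm{Id} - 2\, \frac{a_{i_k} a_{i_k}^T}{\|a_{i_k}\|^2}$$
is a reflection that is independent of $y_1, \dots, y_k$. All $y_k$ have the same length. If it is $0$ there is nothing to prove, so by scaling we may assume $\|y_k\| = 1$. The mean
$$ Q = \mathbb{E} R_k = \mathrm{Id} - \frac{2}{\|A\|_F^2} \sum_{i=1}^{n} a_i a_i^T$$
is symmetric, and $\|v\| \leq \|A^{-1}\| \|Av\|$ gives, for all $v \in \mathbb{R}^n$,
\begin{equation} \label{eq:gap}
\langle v, Qv \rangle = \|v\|^2 - 2\, \frac{\|Av\|^2}{\|A\|_F^2} \leq \left(1 - \frac{2}{K}\right) \|v\|^2.
\end{equation}

\begin{lem}
For every $m \geq 1$,
$$ \mathbb{E} \|s_{m+1}\|^2 \leq m + 1 + \left(1 - \frac{2}{K}\right) \left( \mathbb{E}\|s_m\|^2 + m \right).$$
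\end{lem}

\begin{proof}
Expanding the square, averaging over $R_k$, and using the symmetry of $Q$, in this order, we get
\begin{align*}
\mathbb{E} \|s_{m+1}\|^2 &= m + 1 + 2 \sum_{1 \leq j \leq k \leq m} \mathbb{E} \langle y_j, y_{k+1} \rangle \\
&= m + 1 + 2 \sum_{1 \leq j \leq k \leq m} \mathbb{E} \langle y_j, Q y_{k} \rangle \\
&= m + 1 + \mathbb{E} \langle s_m, Q s_m \rangle + \sum_{k=1}^{m} \mathbb{E} \langle y_k, Q y_k \rangle.
\end{align*}
Now apply \eqref{eq:gap} to $s_m$ and to each $y_k$.
\end{proof}

\begin{proof}[Proof of the Theorem]
We show $\mathbb{E}\|s_m\|^2 \leq (K-1)m$ by induction. Since $K \geq 2$, this holds for $m=1$, and if it holds for $m$, then the Lemma yields
$$ \mathbb{E}\|s_{m+1}\|^2 \leq m + 1 + (K-2)m \leq (K-1)(m+1).$$
Division by $m^2$ gives \eqref{eq:square}. Then \eqref{eq:main} follows from the Cauchy--Schwarz inequality and $\sqrt{K-1} \leq 1 + \kappa$.
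\end{proof}

\section{Concluding Remarks}
The proof is complete, and we add two by-products. The first comes from the fact that \eqref{eq:gap} is the only inequality used in the Lemma, which makes extremal examples easy to find.

\begin{proposition}
Let $n \geq 2$ and let $A$ be diagonal and invertible. If $x_1 - x = e_i$, where $|A_{ii}|$ is minimal, then
$$ \lim_{m \rightarrow \infty} m \cdot \mathbb{E} \left\| x - \frac{1}{m} \sum_{k=1}^{m} x_k \right\|^2 = K-1.$$
\end{proposition}

\begin{proof}
Every $y_k$ equals $\pm e_i$, and $K = \|A\|_F^2/A_{ii}^2$. Thus \eqref{eq:gap} is an equality for multiples of $e_i$, and so the Lemma is an equality as well. In terms of the deficit $d_m = (K-1)m - \mathbb{E}\|s_m\|^2$, it says
$$ d_{m+1} = K - 2 + \left(1 - \frac{2}{K}\right) d_m.$$
As $0 \leq 1 - 2/K < 1$, the sequence $(d_m)$ is bounded and $d_m/m \rightarrow 0$.
\end{proof}

The second concerns block reflections, which were studied by Shao \cite{shao2}. At each step, draw an independent copy of a random set $Z \subseteq \{1, \dots, n\}$ and reflect in the affine subspace $\{z : \langle a_i, z \rangle = b_i \mbox{ for all } i \in Z\}$. Let $P$ be the orthogonal projection onto the span of $\{a_i : i \in Z\}$.

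\begin{proposition}
Block reflections satisfy \eqref{eq:square} with any constant $K \geq 2$ such that $\mathbb{E}\|Pv\|^2 \geq \|v\|^2/K$ for all $v \in \mathbb{R}^n$.
\end{proposition}

\begin{proof}
The $R_k$ are now independent copies of the orthogonal matrix $\mathrm{Id} - 2P$. Their mean $Q$ is symmetric and
$$\langle v, Qv\rangle = \|v\|^2 - 2\, \mathbb{E}\|Pv\|^2 \leq \left(1 - \frac{2}{K}\right)\|v\|^2.$$
The Lemma and the induction use nothing else.
\end{proof}

In this setting the points need not decorrelate at all. If every block contains the first row and $y_1 = a_1/\|a_1\|$, then $y_k = (-1)^{k-1} y_1$, so $|\langle y_j, y_k \rangle| = 1$ for all $j$ and $k$. Step (b) of \S 1.4 then has no analogue, since $\|Q\| = 1$, while the argument of \S 2 is unaffected. That argument does, however, rely on the error being measured by a quadratic form.

\begin{quote}
\textbf{Question.} Is there an equally short recursion for the higher moments of $\|s_m\|$, leading to tail bounds for the average?
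\end{quote}

\end{document}
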